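# Choosing Surrogates for Learning: How Many Domains Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nock and Nielsen (2009) showed that one master algorithm induces both decision trees and linear separators from permissible surrogates, and left the choice of the surrogate to the data. We ask how many past domains, each with at most $m$ examples, are needed to make this choice among *all* permissible surrogates. The goal is an expected empirical risk within $\epsilon$ of the best, on a new domain drawn from the same distribution. For greedy top-down trees and a fixed number $K$ of classes, $O(m^K\log m/\epsilon^2)$ domains suffice, whatever the number of variables and the size of the trees. We prove a matching worst-case lower bound for large $m$ and small $\epsilon$, provided that trees may have $m^{\Omega(1)}$ splits. It holds even if the chosen surrogate only competes with polynomials arbitrarily close to the Gini index. For two-class linear separators fitted to the optimum of the surrogate, constant accuracy requires $2^{\Omega(m)}$ domains in the worst case with Boolean features. With real features and $m\ge130$, no finite number suffices.

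**Index Terms**—Permissible surrogates, decision trees, linear separators, algorithm selection, sample complexity.

## 1 INTRODUCTION

Most classifiers are fitted by minimizing a surrogate of the empirical risk, and that surrogate has to be chosen. Nock and Nielsen [1] isolated an infinite-dimensional set of candidates, the *permissible* surrogates, which contains the criteria behind CART [2], C4.5 [3] and the algorithm of Kearns and Mansour [4]. They gave two minimization algorithms, ULS for linear separators and UDT for decision trees, and proved that both derive from the same procedure. They observed that the choice of a surrogate rests on algorithmic and data-dependent considerations, and compared three candidates on 40 domains. How many domains would it take to compare them all?

Earlier work has compared given criteria through the splits they prefer [5], [6], or has fitted the loss together with the classifier on a single domain [7], [8]. Our question belongs to algorithm selection from past instances [9], [10]. The closest result is due to Balcan and Sharma [11], who tune the splitting criterion within a two-parameter family of Tsallis entropies. Their bound on the number of domains grows with the size of the tree, linearly up to logarithmic factors. The general bounds of [9], [10] are typically applied to families with few parameters, whereas the permissible set has infinitely many. We know of no earlier upper or lower bound for the whole set.

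In this paper, we settle the question for trees with polynomially many splits. On samples with at most $m$ examples and a fixed number $K$ of classes, the permissible surrogates give rise to $2^{\Theta(m^K\log m)}$ different versions of UDT. The smallest excess risk that can be guaranteed from $N$ domains is
$$\Theta\Big(\min\Big\{1,\sqrt{m^K\log m/N}\Big\}\Big).$$
The upper bound is a short count, valid for trees of any size. For the family of [11], the same count replaces the size of the tree by $\log m$. Most of the work lies in the lower bound. We store about $\log m$ bits in the value of the surrogate at each of $\Omega(m^K)$ class proportions, and build samples on which UDT reads these bits and reveals them through its empirical risk.

The answer does not carry over to the other offshoot of the master algorithm. For linear separators, exponentially many domains are needed even with Boolean features.

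Section 2 fixes the setting. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 concludes.

## 2 DEFINITIONS

Bold letters denote vectors, $|\mathbf v|$ is the sum of the coordinates of $\mathbf v$, and $\|\mathbf v\|$ is its Euclidean norm. The vector $\mathbf 1_c$ is the $c$th unit vector. Unless otherwise stated, hidden constants depend only on the number of classes $K\ge2$. A domain is represented by its sample $\mathcal S$, a list of at most $m$ labeled observations. The *counts* of a set of examples form the vector of $\mathbb N^K$ giving its number of examples in each class.

A continuous function $\phi$ on the probability simplex is *permissible* if it is strictly convex, differentiable in the interior, and invariant under permutations of the classes. For $K=2$, we view $\phi$ as a function on $[0,1]$ with derivative $\nabla_\phi$. This is the definition of [1], up to an additive constant that plays no role. The Gini index corresponds to $\phi_G(\mathbf x)=\|\mathbf x\|^2-1$.

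Put $I_\phi(\mathbf v)=-|\mathbf v|\,\phi(\mathbf v/|\mathbf v|)$ and $I_\phi(\mathbf 0)=0$. This function is concave and positively homogeneous. A split into two parts with counts $\mathbf u,\mathbf v$ has *gain*
$$g_\phi(\mathbf u,\mathbf v)=I_\phi(\mathbf u+\mathbf v)-I_\phi(\mathbf u)-I_\phi(\mathbf v).\tag{1}$$
The gain is zero if $\mathbf u$ and $\mathbf v$ are proportional, and positive otherwise.

For trees, observations are described by any finite number of Boolean variables. This covers tests on real variables, which induce finitely many Boolean variables on a sample. A leaf is *open* if some variable has positive gain on it. UDT starts from a single leaf. As long as there is an open leaf and fewer than $J$ splits have been made, it picks an open leaf and splits it with the variable of largest gain. Ties go to the smallest index. The leaf may be picked by any deterministic rule that uses $\phi$ only through comparisons of gains, such as best-first or breadth-first. Each leaf predicts its majority class. Linear separators are defined in Section 4.1.

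Let $\mathrm{err}(\mathcal S,\phi)$ be the fraction of $\mathcal S$ misclassified by the classifier induced on $\mathcal S$ with $\phi$. For a distribution $P$ over samples, let $r_P(\phi)=\mathbb E_{\mathcal S\sim P}\,\mathrm{err}(\mathcal S,\phi)$. A *selection algorithm*, possibly randomized, receives $N$ independent samples from $P$ and returns a permissible $\hat\phi$. We study the minimax regret
$$R_N=\inf_{\text{algorithms}}\ \sup_P\ \Big(\mathbb E\,r_P(\hat\phi)-\inf_\phi r_P(\phi)\Big),\tag{2}$$
written $R_N^{\rm DT}$ for trees and $R_N^{\rm LS}$ for linear separators. Computation time is not restricted.

## 3 EQUIVALENT SURROGATES

Call two functions *$m$-equivalent* if they give the same sign, in $\{-,0,+\}$, to every difference
$$g_\phi(\mathbf u,\mathbf v)-g_\phi(\mathbf u',\mathbf v'),\qquad|\mathbf u+\mathbf v|\le m,\quad|\mathbf u'+\mathbf v'|\le m,\tag{3}$$
where the four vectors are in $\mathbb N^K$. The case $\mathbf u'=\mathbf v'=\mathbf 0$ gives the sign of the gain itself. By induction on the splits, $m$-equivalent functions yield the same tree on every sample of at most $m$ examples.

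Counting the cells of a parameter space is the usual method in algorithm selection [9], [10], [11]. Here, a single arrangement of hyperplanes serves all samples at once.

**Lemma 1.** *There are at most $2^{O(m^K\log m)}$ classes of $m$-equivalence.*

**Proof.** There are at most $d=(m+1)^K$ count vectors. The differences (3) are thus $H\le d^4$ linear forms in the vector $(I_\phi(\mathbf v))_{\mathbf v}$, which has at most $d$ coordinates.

Let $s(H,d)$ be the largest number of sign vectors of $H$ linear forms on $\mathbb R^d$. A new form can only subdivide the cells that meet its kernel, each into at most three parts. Hence $s(H,d)\le s(H-1,d)+2s(H-1,d-1)$, and
$$s(H,d)\le\sum_{i\le d}2^i\binom Hi\le(2H+1)^d.\qquad\square$$

### 3.1 Selection among All Permissible Surrogates

**Theorem 1.** *For all $m\ge2$, $J$ and $N$, we have $R_N^{\rm DT}=O\big(\sqrt{m^K\log m/N}\big)$.*

**Proof.** Let $\Gamma$ be the number of equivalence classes that contain a permissible function, and keep one such function from each. Return the one with the smallest average risk $\hat r$ on the $N$ samples. Since $\mathbb E\,\hat r(\hat\phi)\le\inf_\phi r_P(\phi)$, Hoeffding's lemma bounds the regret by
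$$\mathbb E\max_\phi\big(r_P(\phi)-\hat r(\phi)\big)\le\sqrt{\ln\Gamma/(2N)}.\qquad\square\tag{4}$$

The proof applies to any score in $[0,1]$ that depends on $\phi$ only through the tree. Examples are the risk on held-out examples and the risk after a fixed pruning procedure.

### 3.2 Parametric Families

Up to positive scaling, the family of [11] is
$$\phi_{\alpha,\beta}(\mathbf x)=\frac{\big(\sum_cx_c^\alpha\big)^\beta-1}{\alpha-1},\qquad\alpha>0,\quad\beta\in\{1,\dots,B\},$$
extended by continuity to $\alpha=1$. The argument above does not use convexity, so it applies to the whole family.

**Lemma 2.** *For $m\ge2$, selection within this family has regret $O\big(\sqrt{K\log(mB)/N}\big)$, with an absolute constant.*

**Proof.** Fix $\beta$. Multiplied by $\alpha-1$, a difference (3) is a linear combination of at most $6(B+1)^K$ real exponential functions of $\alpha$. It vanishes identically or has fewer than $6(B+1)^K$ zeros. The family therefore meets $O\big(B(B+1)^K(m+1)^{4K}\big)$ equivalence classes, and (4) applies. $\square$

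The bound of [11] does not depend on $m$. For fixed $K$ and $B$, Lemma 2 improves on it once the number of splits is large compared with $\log m$.

## 4 LOWER BOUNDS FOR ANY SELECTION ALGORITHM

Both lower bounds use pairs of samples such that no surrogate does well on both members of a pair, while any choice of one member per pair is served by some surrogate. The first property is essential, since many different behaviors would be harmless if one of them were always best.

### 4.1 Linear Separators

#### 4.1.1 Definitions

As in [1], there are two classes $y_i^*\in\{-1,+1\}$, and we only consider permissible functions with $\mathrm{im}(\nabla_\phi)=\mathbb R$. Features $h_t$ and observations $o_i$ define the matrix $M$ with entries $-y_i^*h_t(o_i)$. Up to an increasing affine map, the surrogate of the separator $\sum_t\alpha_th_t$ is
$$\sum_i\phi^\star\big((M\boldsymbol\alpha)_i\big),\tag{5}$$
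where $\phi^\star$ is the Legendre conjugate of $\phi$. Its gradient is $M^\top\mathbf w$, with weights $w_i=\nabla_\phi^{-1}((M\boldsymbol\alpha)_i)$. Example $i$ is correctly classified if $w_i<1/2$, and misclassified if $w_i>1/2$.

We evaluate $\mathrm{err}$ at a minimizer of (5), which totally corrective ULS returns once it uses all features. We restrict (2) to samples where the minimum is attained. The next lemma is a special case of the usual duality for boosting [12].

**Lemma 3.** *Suppose that $\mathrm{Ker}\,M^\top$ is spanned by $\mathbf x\in(0,1)^m$, and let*
$$\Psi=\sum_ix_i\nabla_\phi(x_i).$$
*Then (5) attains its minimum, and the weights there are $\lambda\mathbf x$. Moreover, $\lambda<1$ if $\Psi>0$, and $\lambda>1$ if $\Psi<0$.*

**Proof.** On $(0,1/\max_ix_i)$, the map $\lambda\mapsto\sum_ix_i\nabla_\phi(\lambda x_i)$ is continuous and strictly increasing, from $-\infty$ to $+\infty$. At its zero, the vector $(\nabla_\phi(\lambda x_i))_i$ is orthogonal to $\mathrm{Ker}\,M^\top$, so it equals $M\boldsymbol\alpha$ for some $\boldsymbol\alpha$. The gradient at $\boldsymbol\alpha$ is $\lambda M^\top\mathbf x=\mathbf 0$. By strict convexity of $\phi^\star$, all minimizers share the same $M\boldsymbol\alpha$. $\square$

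#### 4.1.2 An Exponential Lower Bound

**Theorem 2.** *Let $m\ge130$. With features in $\{0,1\}$, we have $R_N^{\rm LS}\ge1/10$ for all $N\le2^{m/4-11}$. With real features, we have $R_N^{\rm LS}\ge1/10$ for all $N$.*

**Proof.** We first show how to prescribe $\mathbf x$ with Boolean features. Call $x_i$ the *value* of example $i$. In $M^\top\mathbf x=\mathbf 0$, a Boolean feature states that its support has the same total value in both classes.

Let $\ell=\lfloor m/4\rfloor$ and $\delta=2^{-\ell}$. Put $v_0=\delta$ and $v_j=2^{j-1}\delta$ for $1\le j\le\ell$, so that $v_j=\sum_{i<j}v_i$ and $v_\ell=1/2$. The *ladder* has one positive and one negative example for each $v_j$. For each $j$, one feature is supported on these two examples. For each $j\ge1$, another is supported on the positive example of $v_j$ and the negative examples of $v_0,\dots,v_{j-1}$.

We may now add a positive example whose value is any multiple of $\delta$ in $(0,1)$. It comes with one new feature, supported on it and on the negative ladder examples given by its binary expansion. All values are determined by the first one, so the kernel is the intended line.

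Let $\mathcal X$ be the set of multiples of $3\delta$ in $[0.55,0.56]$. For $x\in\mathcal X$, put $\tau=10x-5$. Let $a$ and $b$ be $1-x\tau$ and $(1+(1-x)\tau)/2$, rounded down to multiples of $\delta$. Both lie in $[0.6,0.75)$. Define two samples:

- $\mathcal S_x^1$ contains the ladder and two examples with values $x,a$;
- $\mathcal S_x^0$ contains the ladder and three examples with values $1-x,b,b$.

Complete each to $m$ examples by adding at least $m/2-5$ examples of value $1/2$. By Lemma 3, the risk is at most $2/m$ if $\Psi>0$, and at least $1/2-5/m$ if $\Psi<0$.

*No surrogate does well on both samples.* Rescale $\phi$ so that $\nabla_\phi(3/4)=1$, and recall that $\nabla_\phi(1-x)=-\nabla_\phi(x)$. The ladder values other than $1/2$ are at most $1/4$ and sum to 1, so they contribute at most $-1$ to $\Psi$. Since $\nabla_\phi(a),\nabla_\phi(b)<1$, we get
$$\Psi(\mathcal S_x^1)<x\big(\nabla_\phi(x)-\tau\big),\qquad\Psi(\mathcal S_x^0)<(1-x)\big(\tau-\nabla_\phi(x)\big).\tag{6}$$
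At least one of the two is negative.

*Every choice is served.* Given $\boldsymbol\sigma\in\{0,1\}^{\mathcal X}$, prescribe $\nabla_\phi(x)=\tau+10\delta$ if $\sigma_x=1$, and $\nabla_\phi(x)=\tau-10\delta$ otherwise. Consecutive values of $\tau$ differ by $30\delta$, so these numbers increase with $x$. They lie in $(0.4,0.7)$. Extend them to a smooth, strictly increasing function that is odd about $1/2$, stays within $\delta/10$ of 1 on $[0.6,1-\delta]$, and diverges logarithmically at 1. Its primitive is permissible. Accounting for the rounding and for the distance to 1,
$$\Psi(\mathcal S_x^{\sigma_x})\ge0.44\cdot10\delta-2\delta-2.5\cdot\delta/10>0\qquad\text{for all }x\in\mathcal X.$$

Draw $\boldsymbol\sigma$ uniformly, and let $P$ be uniform on the samples $\mathcal S_x^{\sigma_x}$. Then $\inf_\phi r_P(\phi)\le2/m$. We have $|\mathcal X|\ge2^\ell/300-1\ge2N$, so a fresh $x$ is unseen with probability at least $1/2$. In that case $\sigma_x$ is independent of $\hat\phi$, and (6) gives $\Psi<0$ with probability at least $1/2$. The average regret is at least
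$$\frac14\Big(\frac12-\frac5m\Big)-\frac2m\ge\frac1{10}.$$

With real features, any $\mathbf x$ is obtained by taking a basis of $\mathbf x^\perp$ as the columns of $M$. Replace the ladder by four examples of value $1/4$. The same argument then applies with $\delta$ arbitrarily small. $\square$

### 4.2 Decision Trees

#### 4.2.1 Samples on Which UDT Computes a Parity

Fix a point $\boldsymbol\xi$ of the simplex and $\rho>0$ such that the ball $\mathbb B$ of radius $4\rho$ around $\boldsymbol\xi$, in the hyperplane $|\mathbf x|=1$, satisfies
$$0<x_1<x_2<\dots<x_K,\qquad2x_1<x_K\qquad\text{for all }\mathbf x\in\mathbb B.\tag{7}$$
Let $\mathbf e=\mathbf 1_1-\mathbf 1_K$. A *gadget* is specified by positive integers $n,q,L_1$, a count vector $\mathbf p$ with $|\mathbf p|=q$, integer vectors $\mathbf b_1,\dots,\mathbf b_n$ with $|\mathbf b_i|=0$, and bits $a_1,\dots,a_n$. We require
$$\|\mathbf p/q-\boldsymbol\xi\|\le2\rho,\quad0.99\le\frac{\|\mathbf b_i\|}{\rho q}\le1.01,\quad\rho q\ge10,\quad L_1\ge1000n,\quad(L_1+2)q\le m.\tag{8}$$
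Put $L_i=L_1-3(i-1)$ and $W=\lfloor L_1/10\rfloor$.

A set with counts $j\mathbf p+\mathbf c$, where $|\mathbf c|=0$, has *width* $j$ and *excess* $\mathbf c$. It is *neutral* if $\mathbf c=\mathbf 0$. The examples of the gadget form $L_1+2$ disjoint *blocks* of width 1:

- for $1\le i\le n$, blocks $\mathcal A_i,\mathcal B_i$ with excesses $\mathbf b_i,-\mathbf b_i$, and two neutral blocks $\mathcal N_i^0,\mathcal N_i^1$;
- blocks $\mathcal A_{n+1},\mathcal B_{n+1}$ with excesses $\mathbf e,-\mathbf e$;
- three groups $\mathcal F,\mathcal F^0,\mathcal F^1$ of $W,2W,2W$ neutral blocks;
- as many further neutral blocks as needed.

The class proportions of every block lie in $\mathbb B$. Let $\Pi$ be the set of examples of class 1 in $\mathcal F$.

The gadget yields two samples $\mathcal S^\sigma$, $\sigma\in\{0,1\}$. We identify a variable with the set on which it equals 1. For $1\le i\le n$ and $s\in\{0,1\}$, the variables are
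$$\begin{aligned}A_i^s&=\mathcal A_i\cup\mathcal N_{i-1}^s\cup\mathcal N_i^s,&\qquad C_i&=\mathcal A_i\cup\mathcal B_i,\\B_i^s&=\mathcal B_i\cup\mathcal N_{i-1}^s\cup\mathcal N_i^{s\oplus a_i},&Z&=\mathcal A_{n+1},\\U^s&=\mathcal F\cup\mathcal F^s\cup\mathcal N_n^s,&Y&=\Pi\cup\mathcal Y^\sigma.\end{aligned}\tag{9}$$
For $i=1$, we keep only $s=0$ and put $\mathcal N_0^0=\emptyset$. The set $\mathcal Y^\sigma$ is a subset of $\mathcal F^\sigma$ with counts $W(\mathbf p-p_1\mathbf 1_1)$, so $Y$ is neutral with width $W$. The two samples list their variables in the same order and differ only in $Y$.

**Lemma 4.** *Let $J\ge4n+6$. There is $\gamma_K>0$, depending only on $K$, with the following property. Each gadget has numbers $r$ and $\gamma\ge\gamma_K$ such that, for every permissible $\phi$, some $\chi(\phi)\in\{0,1,\bot\}$ satisfies*
$$\mathrm{err}(\mathcal S^\sigma,\phi)=r-\gamma\cdot1_{\chi(\phi)=\sigma},\qquad\sigma\in\{0,1\}.\tag{10}$$

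**Proof.** Each sample has at most $4n+7$ distinct observations. UDT therefore ends with no open leaf, and the order in which it picks leaves is irrelevant.

At a node with counts $\mathbf v$, cutting out a neutral set of width $j$ has gain
$$I_\phi(\mathbf v)-jI_\phi(\mathbf p)-I_\phi(\mathbf v-j\mathbf p).\tag{11}$$
This is a nonnegative convex function of $j$ that vanishes at 0. Once positive, it is strictly increasing.

Let $\mathcal E=\mathcal F\cup\mathcal F^0\cup\mathcal F^1$. Only $U^0,U^1$ and $Y$ can divide $\mathcal E$. At a node containing $\mathcal E$, (11) shows that the gain of $Y$ is zero or smaller than that of $U^0$, so $Y$ is not chosen. The nodes containing $\mathcal E$ thus form the same path for both samples. Put $\chi(\phi)=s$ if the last of these nodes is split by $U^{1-s}$, and $\chi(\phi)=\bot$ if it is a leaf. In the latter case, $Y$ is never used.

Suppose that $\chi(\phi)=s$. The child on which $U^{1-s}=1$ consists of $\mathcal F\cup\mathcal F^{1-s}$ and possibly $\mathcal N_n^{1-s}$. All its blocks are neutral, so only $Y$ can have positive gain there. If $\sigma=1-s$, this child contains the whole neutral set $Y$, and again $Y$ is never used. If $\sigma=s$, then $Y$ cuts out the pure set $\Pi$, which becomes a leaf.

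By (7), class $K$ is strictly the most frequent in every block. The same holds in $\mathcal F\setminus\Pi$, in $\mathcal Y^\sigma$, and in $\mathcal F^\sigma\setminus\mathcal Y^\sigma$, whose counts are $W(\mathbf p+p_1\mathbf 1_1)$. Hence every leaf other than $\Pi$ predicts class $K$. We obtain (10), where $r$ is the fraction of examples outside class $K$ and
$$\gamma=\frac{Wp_1}{(L_1+2)q}\ge\frac1{11}\min_{\mathbf x\in\mathbb B}x_1=:\gamma_K.\qquad\square$$

Say that a permissible $\phi$ *refines* $\phi_G$ if it preserves every nonzero sign that $\phi_G$ gives to (3). Define
$$\Delta_i(\phi)=g_\phi(2\mathbf p-\mathbf b_i,\ L_i\mathbf p+\mathbf b_i)-g_\phi(2\mathbf p+\mathbf b_i,\ L_i\mathbf p-\mathbf b_i).\tag{12}$$

**Lemma 5.** *Suppose that $J\ge4n+6$, that $\phi$ refines $\phi_G$, and that $\Delta_i(\phi)\ne0$ whenever $a_i=1$. Then*
$$\chi(\phi)=\bigoplus_{i:\ \Delta_i(\phi)>0}a_i.$$

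**Proof.** At a node of width $\Lambda$ and excess $\mathbf c_0$, cutting out a set of width $j$ and excess $\mathbf c$ has Gini gain
$$\Big\|\mathbf c-\frac j\Lambda\mathbf c_0\Big\|^2\frac{\Lambda}{q\,j(\Lambda-j)}.\tag{13}$$
Numerical gains below are Gini gains in units of $\rho^2q$. All nodes to which we apply (13) have $\Lambda\ge997$.

Say that a node is at *stage $i$ in state $s$* if it is obtained from the sample by removing, for each $k<i$, the blocks $\mathcal A_k,\mathcal B_k$ and exactly one of $\mathcal N_k^0,\mathcal N_k^1$, where the block removed for $k=i-1$ is $\mathcal N_{i-1}^s$. Such a node is neutral and has width $L_i+2$. The root is at stage 1 in state 0. We show that two splits lead from a stage $i\le n$ to the next.

*First split.* The variables $A_i^s$ and $B_i^s$ cut out sets of width 2 with excesses $\pm\mathbf b_i$. Their gains are equal and exceed $0.49$. The other variables $A_k^{s'},B_k^{s'}$ with $k\ge i$ cut out sets of width 3, with gains below $0.35$. The gain of $Z$ is below $0.03$. All remaining variables cut out neutral sets and have zero gain.

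UDT thus chooses $B_i^s$ if $\Delta_i(\phi)>0$, chooses $A_i^s$ if $\Delta_i(\phi)<0$, and chooses one of the two otherwise. It removes $\mathcal N_i^{s\oplus a_i}$ if it chooses $B_i^s$, and $\mathcal N_i^s$ if it chooses $A_i^s$.

*Second split.* The large child has width $L_i$ and excess $\pm\mathbf b_i$, and contains exactly one of $\mathcal A_i,\mathcal B_i$. The variable $C_i$ cuts out this block alone, with gain above $0.97$. Any variable that induces a different split is of one of three kinds:

- it cuts out a set of width 2 or 3 whose excess has norm at most $1.01\rho q$, with gain below $0.52$;
- it is $Z$, with gain below $0.03$;
- it cuts out a neutral set of width at most $3W+1\le L_i/2$, with gain below $0.01$.

Hence that block is removed, and we reach stage $i+1$. The state has changed by $a_i$ if $B_i^s$ was chosen, and is unchanged otherwise.

The state $s$ at stage $n+1$ is therefore the claimed parity. At that node, only $Z$ has positive gain. After this split, the large child is not neutral, and every variable cuts out a neutral set from it. By (11), the widest wins. This is $U^{1-s}$, of width $3W+1$, since $U^s$ has lost $\mathcal N_n^s$. Thus $\chi(\phi)=s$. $\square$

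#### 4.2.2 Storing Bits in a Permissible Function

The Gini index gives $\Delta_i=0$, so a small perturbation decides each sign. We arrange for the same vector $L_i\mathbf p+\mathbf b_i$ to occur in many gadgets, where its perturbation is compared with different thresholds. Extracting logarithmically many bits per real parameter is an idea familiar from lower bounds for neural networks [13].

**Lemma 6.** *Let $m$ be large enough in terms of $K$, let $96\le n\le m^{1/5}$, and let $J\ge4n+6$. There are $D=\Omega(m^K\log n)$ gadgets whose outcomes $(\chi_1(\phi),\dots,\chi_D(\phi))$ take every value in $\{0,1\}^D$. This remains true if $\phi$ is restricted to permissible polynomials in any given $C^2$ neighborhood of $\phi_G$.*

**Proof.** *Step 1: tracks.* Let $q$ range over the primes in $(m^{2/3},m^{3/4}]$, and put $\mu=m/q$. Cut the integers of $(0.9\mu,\mu-2]$ into runs of $3n$ consecutive integers, discarding fewer than $3n=o(\mu)$ at the end. Divide each run into three progressions $L_1>\dots>L_n$ with difference 3. A *track* consists of:

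- a prime $q$ and one such progression;
- a count vector $\mathbf p_0$ with $|\mathbf p_0|=q$ and $\|\mathbf p_0/q-\boldsymbol\xi\|\le\rho$;
- an integer vector $\mathbf r$ with $|\mathbf r|=0$ whose first $K-1$ coordinates lie in $[0,0.9\mu)$.

The *vectors of the track* are
$$\mathbf u_i=L_i\mathbf p_0+\lfloor\rho q/\sqrt2\rfloor\,\mathbf e+\mathbf r,\qquad1\le i\le n.\tag{14}$$
They satisfy $|\mathbf u_i|=L_iq\in(0.9m,m]$. They are all distinct, across all tracks. Indeed, $q$ is the only prime factor of $|\mathbf u_i|$ above $\sqrt m$, so $|\mathbf u_i|$ determines $q$ and $L_i$. Reduction modulo $L_i$ then determines $\mathbf r$, and hence $\mathbf p_0$.

For each $q$, the number of tracks is $\Theta\big((\mu/n)q^{K-1}\mu^{K-1}\big)=\Theta\big(m^K/(nq)\big)$. Mertens' theorem [14] gives $\sum_q1/q=\ln(9/8)+o(1)$. There are thus $\Theta(m^K/n)$ tracks.

*Step 2: live vectors.* Call $\mathbf u_i$ *live* if its first coordinate is coprime to $L_iq$ and has residue in $(0,L_i/2)$ modulo $L_i$. The coordinates of a live vector have no common divisor.

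Fix $q$, and let $\mathrm{tot}$ denote Euler's totient. For $L_i=L$, there are $\mathrm{tot}(L)/2$ suitable residues modulo $L$, and the range of $r_1$ misses at most $0.1\mu$ residues. We use the estimate $\sum_{L\le x}\mathrm{tot}(L)=3x^2/\pi^2+O(x\log x)$ [14]. It shows that the fraction of vectors with a suitable residue is at least
$$0.95\cdot3/\pi^2-0.1-o(1)>0.18.$$
Given $L$ and $\mathbf r$, divisibility by $q$ excludes at most one value of the first coordinate of $\mathbf p_0$, hence a fraction $O(1/q)$ of the choices. So at least $1/6$ of all vectors are live, and at least $1/12$ of the tracks contain at least $n/12$ live vectors. Keep only these tracks.

Let $k=2^h$ be the largest power of two not exceeding $n/12$, so that $h\ge3$. In each track, *mark* $k$ live vectors and give them distinct labels in $\{0,1\}^h$.

*Step 3: gadgets.* For each track, each $t\in\{1,\dots,k\}$ and each $c\in\{1,\dots,h\}$, form the gadget with
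$$\mathbf p=\mathbf p_0-t\mathbf e,\qquad\mathbf b_i=\mathbf u_i-L_i\mathbf p=\big(\lfloor\rho q/\sqrt2\rfloor+tL_i\big)\mathbf e+\mathbf r.\tag{15}$$
Let $a_i$ be bit $c$ of the label of $\mathbf u_i$ if this vector is marked, and $a_i=0$ otherwise. Since $n\mu\le m^{8/15}=o(q)$ and $n=o(\mu)$, conditions (8) hold for large $m$.

*Step 4: the surrogate.* Assign an arbitrary real number $z(\mathbf u)$ to each marked vector. On the finitely many points $\mathbf v/|\mathbf v|$ of $\mathbb B$ with $\mathbf v\in\mathbb N^K$ and $0<|\mathbf v|\le m$, prescribe
$$f(\mathbf x)=\begin{cases}x_1^3+z(\mathbf u)/|\mathbf u|&\text{if }\mathbf x=\mathbf u/|\mathbf u|\text{ with }\mathbf u\text{ marked},\\x_1^3&\text{otherwise.}\end{cases}$$
This is consistent, because distinct live vectors are not proportional. By (7), no two of these points are permutations of one another. Interpolating on their orbits and averaging over permutations gives a symmetric polynomial $f$ with these values, which we may also require to vanish at the vertices. For all small enough $\kappa>0$, the polynomial $\phi=\phi_G-\kappa f$ is permissible, refines $\phi_G$, and lies in the given neighborhood.

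Let $\mathbf u_i=L_i\mathbf p+\mathbf b_i$ be marked. We claim that none of the other three vectors in (12) is proportional to a marked vector. A nonzero count vector of sum at most $m$ that is proportional to a marked vector must equal it, since marked vectors have coprime coordinates and sum above $0.9m$. The vectors $2\mathbf p\pm\mathbf b_i$ have sum $2q<0.9m$, so they are not marked. The vector $L_i\mathbf p-\mathbf b_i=2L_i\mathbf p-\mathbf u_i$ has sum $L_iq$, and its first coordinate has residue in $(L_i/2,L_i)$ modulo $L_i$, so it is not marked either.

All four vectors have their proportions in $\mathbb B$. The Gini terms of (12) cancel by (13). Writing $b$ for the first coordinate of $\mathbf b_i$, we get
$$\begin{aligned}\frac{\Delta_i(\phi)}\kappa&=\frac{(2p_1+b)^3-(2p_1-b)^3}{4q^2}-\frac{(L_ip_1+b)^3-(L_ip_1-b)^3}{L_i^2q^2}-z(\mathbf u_i)\\&=\theta_i(t)-z(\mathbf u_i),\qquad\text{where }\theta_i(t)=\frac{2b^3}{q^2}\Big(\frac14-\frac1{L_i^2}\Big).\end{aligned}\tag{16}$$
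By (15), $\theta_i$ is a strictly increasing function of the real variable $t$.

*Step 5: counting outcomes.* In each track, choose any bijection $\pi$ from its marked vectors to $\{1,\dots,k\}$, and set $z(\mathbf u_i)=\theta_i(\pi(\mathbf u_i)-1/2)$. By (16) and Lemma 5, the outcome of gadget $(t,c)$ is bit $c$ of
$$\bigoplus_{\mathbf u:\ \pi(\mathbf u)\le t}\mathrm{label}(\mathbf u).$$
Consecutive sums differ by a single label, so the outcomes determine $\pi$. The $kh$ gadgets of the track thus realize $k!\ge2^{kh/2}$ outcome vectors, where we used $h\ge3$.

By the Sauer–Shelah lemma [15], a subset of $\{0,1\}^{kh}$ that realizes all patterns on no set of more than $kh/10$ coordinates has at most
$$\sum_{j\le kh/10}\binom{kh}j\le2^{0.47kh}$$
elements. So the track has at least $kh/10=\Omega(n\log n)$ gadgets on which all patterns occur. The bijections of the $\Omega(m^K/n)$ tracks can be chosen independently, which proves the lemma. $\square$

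#### 4.2.3 The Matching Bound

**Theorem 3.** *Fix $K\ge2$. For all large enough $m$, all $J\ge400$ and all $N\ge1$,*
$$R_N^{\rm DT}=\Omega\left(\min\left\{1,\sqrt{\frac{m^K\log\min\{J,m\}}N}\right\}\right).\tag{17}$$
*The bound remains true if the infimum over $\phi$ in (2) is restricted to permissible polynomials in any given $C^2$ neighborhood of $\phi_G$, while $\hat\phi$ may be any permissible function.*

**Proof.** Apply Lemma 6 with $n=\min\{\lfloor m^{1/5}\rfloor,\lfloor(J-6)/4\rfloor\}$. We conclude by Assouad's method [16]. Put $\eta=\min\{1/2,\sqrt{D/(6N)}\}$. For $\boldsymbol\sigma\in\{0,1\}^D$, let $P_{\boldsymbol\sigma}$ draw a gadget $j$ uniformly, then return its sample $\mathcal S^{\sigma_j}$ with probability $(1+\eta)/2$ and its other sample otherwise.

Lemma 6 provides a polynomial $\phi_{\boldsymbol\sigma}$ with outcomes $\boldsymbol\sigma$. By Lemma 4, every permissible $\phi$ satisfies
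$$r_{P_{\boldsymbol\sigma}}(\phi)-r_{P_{\boldsymbol\sigma}}(\phi_{\boldsymbol\sigma})\ge\frac{\eta\gamma_K}D\,\#\{j:\chi_j(\phi)\ne\sigma_j\}.\tag{18}$$
If $\boldsymbol\sigma$ and $\boldsymbol\sigma'$ differ in one coordinate, the Kullback–Leibler divergence between $P_{\boldsymbol\sigma}^N$ and $P_{\boldsymbol\sigma'}^N$ is at most
$$\frac{N\eta}D\ln\frac{1+\eta}{1-\eta}\le\frac{3N\eta^2}D\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\boldsymbol\sigma$, every selection algorithm therefore has $\Pr[\chi_j(\hat\phi)\ne\sigma_j]\ge1/4$ for each $j$. By (18), its regret is at least $\eta\gamma_K/4$ for some $\boldsymbol\sigma$. $\square$

Theorems 1 and 3 match whenever $J\ge m^{\nu}$ for a fixed $\nu>0$, and in particular for fully grown trees. For small enough $\epsilon$, regret $\epsilon$ then takes $\Theta(m^K\log m/\epsilon^2)$ domains, with constants depending on $K$ and $\nu$. In the same regime, Lemmas 1, 4 and 6 show that the permissible surrogates define $2^{\Theta(m^K\log m)}$ different maps from samples to trees.

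## 5 CONCLUSION

ULS and UDT derive from a common procedure [1], but choosing their surrogate takes very different amounts of data. A tree evaluates $\phi$ only at class proportions of subsamples. For two classes and fully grown trees, this leads to $\Theta(m^2\log m/\epsilon^2)$ domains. A linear separator can evaluate $\nabla_\phi$ at exponentially many weights, and exponentially many domains are then needed.

These are worst-case results, and the hard samples rely on near ties. They do not exclude much smaller bounds when comparisons are decided by clear margins. We also leave open the logarithmic gap between Theorems 1 and 3 for trees with $m^{o(1)}$ splits, and the exact growth rate for linear separators with Boolean features.
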